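# Lock-in EP Is Universal: Two Oscillator Layers Emulate Backpropagation on Every Polynomial-Time, Polynomially Smooth Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lock-in equilibrium propagation (LIEP) trains symmetrically coupled phase oscillators *in situ*, provided that they follow a stable equilibrium adiabatically. We determine, up to polynomial factors, which models can be run and trained in this regime. An efficiently specified network of polynomial size that follows a known equilibrium with inverse-polynomial relaxation rate computes a polynomial-time function with polynomially bounded first and second derivatives. Conversely, a two-layer network of this kind reproduces every such function and its gradient to any inverse-polynomial accuracy, whatever the depth of the computation. With polynomial redundancy, one reset input and slowly varied settings, LIEP reads this gradient after a start from random phases. It does so even when every synapse is independently impaired, if the impairments have known means and bounded fourth moments. Consequently, LIEP can execute every polynomial-time algorithm for learning a Boolean classifier from examples. Only designated synapses are trained, and the polynomial overheads are large.

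## 1 Introduction

An analog learning machine is most useful if it can measure its own gradients. Equilibrium propagation (EP) achieves this through symmetric couplings, which carry the effect of an output nudge back to every synapse [1]. EP applies to phase oscillators [2], and Tammali and Olin-Ammentorp recently showed how to read its gradient by lock-in detection of a slow sinusoidal nudge [3].

The same symmetry obstructs deep computation, because each layer disturbs the one that drives it. In [3], symmetrizing a feedforward phasor network costs 1.2, 5.2 and 13.4 points of accuracy at depths two, three and four. The authors leave open whether other architectures can bring deep, residual and attentional models within reach of LIEP. Such an architecture must keep its equilibrium stable for every input and parameter value, since the probe has to be slower than the slowest relaxation.

Earlier constructions do not guarantee this at polynomial cost.

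- Weak feedback makes a symmetric network approximately feedforward, but the couplings then span a range exponential in the depth [4, 5].
- Predictive coding energies [6] and isostatic mechanisms [7, 8] have no back-action at equilibrium. Their relaxation time, however, grows with products of internal Jacobians, which can be exponentially large even when the overall function is smooth.
- Symmetric Hopfield networks [9] and reciprocal oscillator logic [10] carry out discrete computations by clocked switching. They do not supply the smoothly varying equilibrium that LIEP differentiates.

In this work, we show that the phasor networks of [3] suffice, with only two layers. We first compile any arithmetic program exactly into the ground state of such a network. We then show that every polynomial-time, polynomially smooth function is approximated by a program that compiles with an inverse-polynomial relaxation rate. This second step needs no assumption on how the function is originally computed. With a converse, it characterizes adiabatic oscillator computation, much as [11] characterizes adiabatic quantum computation.

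We next prove that the construction tolerates independent device faults and random initial phases. Finally, we deduce that LIEP is a universal polynomial-time learner. To our knowledge, neither the characterization nor this consequence was known for any form of EP.

## 2 Derivation

We first fix the model and then describe the construction. Complete proofs are in Supplementary Proofs A and B.

### 2.1 Lock-in Equilibrium Propagation

A *phasor network* has a clamped input layer $z_0$ and layers $z_1,\dots,z_L$, whose entries are unit complex numbers $z_a=e^{i\theta_a}$. Its weights are real and lie in $[-1,1]$. We write $N$ for the number of oscillators, inputs included. The output $z_{\rm out}$ consists of $d$ designated oscillators of the last layer. With $\langle a,b\rangle=a^Hb$, the energy and the cost for a target $y\in\mathbb T^d$ are

$$E=-\sum_{\ell=1}^L\operatorname{Re}\langle W_\ell z_{\ell-1},z_\ell\rangle,\qquad C(z_{\rm out},y)=1-\tfrac1d\operatorname{Re}\langle z_{\rm out},y\rangle .$$

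The phases follow the constrained gradient flow of [3],

$$\dot\theta_a=-\partial_{\theta_a}(E+\beta C)=\operatorname{Im}(\bar z_aD_a).\tag{1}$$

The *drive* $D_a$ is the weighted sum of the neighbors of $a$, plus $\beta y_a/d$ if $a$ is an output.

Put $\mathrm u(g)=g/|g|$ and $\chi(t)=\mathrm u(1+it)$. A *setting* is a point $v=(s,w)\in Q=[-1,1]^{n+p}$. The data $s$ are presented by clamping $n$ inputs to $\chi(s_1),\dots,\chi(s_n)$, and the remaining inputs have fixed phases. The parameters $w_1,\dots,w_p$ are the weights of $p$ trainable synapses.

If synapse $k$ joins $a$ and $b$, its Hebbian is $H_k=\cos(\theta_a-\theta_b)$. We use the probe $\beta(t)=\varepsilon\cos\varepsilon t$, with one small number as both amplitude and frequency. The LIEP *reading* is the average over one period

$$\hat g_k=-\frac2\varepsilon\,\big\langle H_k(t)\cos\varepsilon t\big\rangle .\tag{2}$$

A *branch with gap* $\kappa>0$ is a continuous family $\theta^\circ(v)$, $v\in Q$, of critical points of $E$ at which $\nabla^2_\theta E\succeq\kappa I$. Its *response* is $z^\circ_{\rm out}(v)$.

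### 2.2 Phase Arithmetic

A *program* starts from the real numbers $v_j$ and the constants $1$ and $i$. Each gate applies one of five operations to earlier values:

- a real linear combination, of any fan-in;
- a product of two values;
- conjugation;
- the inversion $\iota(g)=1/\bar g$;
- the root $\sqrt{\operatorname{Re}g}$.

The outputs are $d$ gates with values of modulus one. These operations express phasor layers, binding, normalization and residual connections.

Three numbers describe a program on a set of settings $\Omega\subseteq Q$.

- Its **size** $S$ counts its inputs and gates.
- It has **range** $B$, an integer at least 2, if all coefficients and values have modulus at most $B$, arguments of $\iota$ have modulus at least $1/B$, and arguments of roots have real part at least $1/B$.
- It has **sensitivity** $\Gamma\ge1$ if the derivative of any value with respect to a complex perturbation of an earlier gate, or of an input $v_j$, has norm at most $\Gamma$.

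To realize a program with phases, call a real linear combination of oscillators a *signal*. Given a signal $g$ and lengths $a,a'>0$, a *dyad* is a pair of new oscillators constrained by

$$az+a'z'=g.\tag{3}$$

If $|a-a'|<|g|<a+a'$, this equation describes a nondegenerate triangle. It has one solution for each orientation, and that solution depends smoothly on $g$. A bounded number of dyads implements each gate, by constructions from the theory of planar linkages [12, 13].

The whole program thus becomes a system $Az=0$, where $A$ is a real matrix and $z$ is a vector of phasors. Some entries of $z$, the *ports*, carry $1$, $i$ and the $\chi(v_j)$. The others belong to dyads. Write $\zeta(v)$ for the solution with the chosen orientations.

### 2.3 Folding into Two Layers

Scale $A$ so that $\|A\|^2\le\frac12$, and let $N_1$ be the length of $z$. Take two layers of $N_1$ oscillators each, coupled by

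$$W_2=P:=I-A^\top A .$$

Since $\|z_1\|^2=\|z_2\|^2=N_1$, expansion gives

$$N_1-\operatorname{Re}\langle Pz_1,z_2\rangle=\tfrac12\|Az_1\|^2+\tfrac12\|Az_2\|^2+\tfrac12\langle z_1-z_2,P(z_1-z_2)\rangle .\tag{4}$$

This term is smallest exactly when the layers agree and satisfy every dyad equation.

The matrix $W_1$ drives the ports of layer 1. Each data or reference port is joined with weight 1 to the corresponding input. The port for $w_k$ is joined to the input $1$ with weight 1, and to the input $i$ with the trainable weight $w_k$. Its drive from the input is then $1+iw_k$, which points along $\chi(w_k)$. The state $z_1=z_2=\zeta(v)$ therefore minimizes both terms of $E$ at once.

**Proposition 1 (Exact compilation).** *A program with size $S$, range $B$ and sensitivity $\Gamma$ on $\Omega$ compiles into a two-layer phasor network with $O(S)$ oscillators. For every $v\in\Omega$, the state $z_1=z_2=\zeta(v)$ is a ground state, it depends smoothly on $v$, and its output equals that of the program. At this state every oscillator is aligned with a drive of modulus at least 1, and*

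$$\nabla_\theta^2E\succeq\Gamma^{-2}(SB)^{-O(1)}I .$$

### 2.4 Adiabatic Regime

Proposition 1 holds at any depth, but $B$ and $\Gamma$ may be exponential in the depth. We remove this dependence by changing the program.

All objects now come in families indexed by a size $\nu$. A *model* is a $C^2$ map $f:Q\to\mathbb T^d$. It is **feasible** if $n$, $p$, $d$ and its first and second partial derivatives are bounded by $\operatorname{poly}(\nu)$, and it can be evaluated to $b$ bits in time $\operatorname{poly}(\nu,b)$. The norm $\|\cdot\|_{C^1}$ is the largest modulus on $Q$ of a component or of one of its first partial derivatives.

**Proposition 2 (Conditioning).** *Let $f$ be feasible and $\tau\in(0,1)$. In time $\operatorname{poly}(\nu,1/\tau)$ one can construct a program whose output is within $\tau$ of $f$ in $C^1$, and which has $S,B,\Gamma\le\operatorname{poly}(\nu,1/\tau)$ on all of $Q$.*

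The program locates $v$ in a grid and uses a Boolean circuit to compute an affine approximation of $f$ on that cell. The difficulty is that a continuously moving input must cross cell walls, where the circuit receives values that are neither 0 nor 1. We use smooth logic gates that never amplify a perturbation, even at such values. We also run several shifted grids together, and fade out each one before the input reaches one of its walls.

## 3 Results

### 3.1 The Models That Oscillators Can Run

Call a family of phasor networks, of any depth, **adiabatic** if:

- $N\le\operatorname{poly}(\nu)$;
- it has a branch with gap at least $1/\operatorname{poly}(\nu)$;
- its fixed weights, its fixed inputs and the single state $\theta^\circ(0)$ can be computed to $b$ bits in time $\operatorname{poly}(\nu,b)$.

**Theorem 3 (Characterization).**

*(a) The response of every adiabatic family is feasible.*

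*(b) For every feasible $f$ and every inverse-polynomial $\tau$, there is an adiabatic family of two-layer networks with $\|z^\circ_{\rm out}-f\|_{C^1}\le\tau$.*

Part (b) follows by applying Proposition 1 to the program of Proposition 2. Part (a) is proved in Section A.4. Up to inverse-polynomial $C^1$ error, the adiabatic responses are therefore exactly the feasible models, and additional physical layers do not enlarge the class.

### 3.2 Impairment & Training

The *$m$-fold realization* of a network replaces each oscillator, inputs included, by a cluster of $m$ copies. Whenever $a$ and $b$ lie in adjacent layers, every copy of $a$ is joined to every copy of $b$ by a symmetric synapse of weight

$$(\xi W_{ab}+\xi')/m .\tag{5}$$

The pairs $(\xi,\xi')$ are fixed in time and independent between synapses. They satisfy

$$\mathbb E\,\xi=1,\qquad \mathbb E\,\xi'=0,\qquad \mathbb E(\xi-1)^4\le\sigma^4,\qquad \mathbb E\,\xi'^4\le\sigma^4 .$$

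This covers the Gaussian, log-normal, open and short impairments considered in [3], once their means are compensated in programming. For example, opens at any rate $\pi_0<1$ correspond to $\xi\in\{0,1/(1-\pi_0)\}$. No individual fault needs to be located.

Every non-input copy follows $\dot\theta=\operatorname{Im}(\bar zD)$ with its actual drive, and every output copy receives the nominal nudge. Outputs and readings are averaged over copies. The copies of a trainable synapse share one programmed value $w_k$.

**Theorem 4 (LIEP emulates backpropagation).** *Let $f$ be feasible, let $\tau,\alpha\in(0,1)$, and let $\sigma\ge1$. One can construct a two-layer network, a reset input pattern, an integer $m$ and a number $\varepsilon>0$, with $N$, $m$, $1/\varepsilon$ and the construction time at most $\operatorname{poly}(\nu,1/\tau,1/\alpha,\sigma)$, that have the following property.*

*Start the $m$-fold realization from independent uniform phases, independent of the faults. Hold the reset pattern, with $v=0$ and $\beta=0$, for time $(\ln m)/14$. With probability at least $1-\alpha$, the following statements then hold for all later times, all targets, all paths $v(t)\in Q$ starting at $0$ with $\|\dot v\|\le\varepsilon$, and all nudges $|\beta(t)|\le\varepsilon$.*

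1. *Each output is within $\tau$ of the corresponding component of $f(v(t))$.*
2. *Whenever $v$ and $y$ are held fixed for one period of the probe,*
$$\Big|\hat g_k-\frac{\partial}{\partial w_k}C\big(f(s,w),y\big)\Big|\le\tau\qquad\text{for all }k=1,\dots,p .$$

A training step consists of moving to the next setting and probing once, so it takes polynomial time. The guarantee holds simultaneously for all paths. The settings may therefore depend on earlier readings, and the errors do not grow with the length of training.

### 3.3 Universal Learning

Let $\mathcal A$ be an algorithm that receives $T$ labeled examples in $\{\pm1\}^n\times\{\pm1\}$ and a test point, and predicts a label in time $\operatorname{poly}(n,T)$. If it is randomized, fix its random bits in advance.

**Corollary 5.** *There is a two-layer network, depending only on $\mathcal A,n,T,\alpha,\sigma$, whose impaired realization behaves as follows with probability at least $1-\alpha$. Operate it as in Theorem 4, and make one update $w\leftarrow w-\frac12\hat g$ per example, using the target $y=bi$ for the label $b$. Afterwards, on every test point, the imaginary part of the output has the sign predicted by $\mathcal A$. The hardware size and total time are $\operatorname{poly}(n,T,1/\alpha,\sigma)$.*

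Hence every Boolean concept class that is PAC-learnable in polynomial time is learnable in polynomial time by LIEP on impaired oscillators. Abbe and Sandon proved the corresponding statement for stochastic gradient descent on digital networks [14]. We use their idea of letting gradient steps write examples into the weights.

## 4 Discussion

The loss of accuracy with depth reported in [3] results from symmetrizing feedforward weights directly. Proposition 1 transfers the same networks exactly, on any set of settings where their drives stay away from zero, and its oscillator count is linear in the program size. For a feasible model, Proposition 2 also removes the dependence on internal Jacobians, at polynomial cost.

Four limitations remain.

First, the polynomials in Proposition 2 and Theorem 4 are large. The results show what is possible and do not establish an advantage in speed or energy.

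Second, most synapses are programmed once to define the model, and only the designated ones are trained. We make no claim about training all the weights of a randomly initialized phasor network.

Third, the compiled energy can have other minima, since each dyad has two orientations. The reset selects the intended one, and slow changes of the setting preserve it. Abrupt changes are not covered.

Fourth, we analyze the flow (1), with identical natural frequencies, symmetric synapses and no thermal noise. The readings also still require the global probe reference.

## 5 Conclusion

Up to inverse-polynomial error, adiabatic phasor networks of polynomial size compute exactly the polynomial-time, polynomially smooth models. Two layers suffice, and LIEP reads the gradients of these models in polynomial time. With polynomial redundancy, the same holds under independent synaptic faults with known means and bounded fourth moments.

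## 6 Methods

All results are analytical, and no simulations were run. Unmarked norms are Euclidean or operator norms. Constants in $O(\cdot)$ are absolute.

## Supplementary Proof A: Compilation and Conditioning

### A.1 Gates from Dyads

In a signal, the constants $1$ and $i$ stand for the reference ports.

**Lemma A.1.** *Each gate of a program of range $B$ is implemented by a gadget of $O(1)$ dyads with the following properties.*

1. *Its output signal equals the value of the gate for all complex operands in a neighborhood of those allowed by the range.*
2. *The coefficients with which it uses its operands and its own oscillators are at most $B^{O(1)}$. So are the inverse Jacobians of its dyads.*
3. *Its output signal is $2B(z+z'-1)$, where $(z,z')$ is its last dyad.*

*Proof.* The Jacobian of $(\theta,\theta')\mapsto ae^{i\theta}+a'e^{i\theta'}$ has columns of lengths $a$ and $a'$. Its determinant has modulus twice the area of the triangle (3), which by Heron's formula is

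$$\tfrac12\sqrt{\big((a+a')^2-|g|^2\big)\big(|g|^2-(a-a')^2\big)} .\tag{A.1}$$

It suffices to keep both factors at least $B^{-O(1)}$.

*Linear combinations.* For a signal $x$ with $|x|\le B$, impose $z+z'=1+x/(2B)$. The right side has modulus in $[\frac12,\frac32]$, and $x=2B(z+z'-1)$. We also append this dyad to every other gadget, which gives property 3.

*Inversion.* Suppose $1/B\le|g|\le B$, and take $a=B+1/(2B)$ and $a'=B$. The factors in (A.1) are at least $3B^2$ and $3/(4B^2)$. Use two dyads with opposite orientations and first oscillators $z_\pm$. The vectors $az_\pm$ are mirror images in the line through $0$ and $g$. Each has component $(|g|^2+a^2-a'^2)/(2|g|)$ along $g$. Hence

$$az_++az_--g=(a^2-a'^2)\,\iota(g),\qquad a^2-a'^2\ge1 .$$

This is Peaucellier's inversor.

*Products and conjugates.* For $|x|\le\frac12$, substitution gives

$$x^2=1-2\,\iota\big(\iota(1+x)+\iota(1-x)\big),\qquad \bar x=1-2\,\iota\Big(1+\iota\big(2\,\iota(1+x)-1\big)\Big).$$

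Every argument of $\iota$ here has modulus in $[\frac13,4]$. General conjugates follow by scaling. General products follow from $xx'=4B^2(x_+^2-x_-^2)$, where $x_\pm=(x\pm x')/(4B)$.

*Roots.* Let $x$ be the operand and put $c=4B^2$. Using the gadgets above, compute $t=(x+\bar x)/2\in[1/B,B]$ and $g=2(c-t)/(c+t)$. Then $g\ge\frac65$ and $4-g^2=16ct/(c+t)^2\ge B^{-3}$. The dyad $z+z'=g$ with $\operatorname{Im}z>0$ has $z-z'=i\sqrt{4-g^2}$. Therefore $\sqrt t=-i(c+t)(z-z')/(8B)$, which takes two more products.

All the triangles are nondegenerate, so these identities persist for nearby complex operands. ∎

### A.2 Proof of Proposition 1

*The equations.* Recover each $v_j$ from its port as $\operatorname{Im}\chi(v_j)/\operatorname{Re}\chi(v_j)$. This takes $O(1)$ gates, and the denominator is at least $1/\sqrt2$. We regard these gates as one gadget. Next, replace each gate of the program by its gadget. Finally, for each output value $o$, compute $(1+i)o$ and add the dyad $z+z'=(1+i)o$, oriented so that $z'=iz$. Then $z=o$, and we designate its twin in layer 2 as an output.

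This gives $O(S)$ equations $A_0z=0$, with coefficients at most $(SB)^{O(1)}$ and a smooth solution $\zeta(v)$.

*Their conditioning.* Hold the ports fixed, and let $R_0$ be the Jacobian at $\zeta(v)$ of the residuals $A_0z$ with respect to the dyad phases. As a real matrix, $R_0$ is square and block triangular, with invertible diagonal blocks. A column of $R_0^{-1}$ is the first-order motion caused by perturbing one residual by a unit amount while the others remain zero.

Under this motion, earlier gadgets stay fixed. By Lemma A.1, the phases and the output of the perturbed gadget move by at most $B^{O(1)}$. Every later gadget still computes its gate exactly, and it reads other gadgets only through their outputs. Each later value therefore moves by at most $\Gamma B^{O(1)}$. Since a gate has at most $S$ operands, each later phase moves by at most $S\Gamma B^{O(1)}$. Thus $\|R_0^{-1}\|\le\Gamma(SB)^{O(1)}$.

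Divide $A_0$ by an integer of size $(SB)^{O(1)}$ to obtain $A$ with $\|A\|^2\le\frac12$. Split the phase Jacobian $R=A\operatorname{diag}(i\zeta)$ into port and dyad columns, $R=(R_{\rm p}\ R_{\rm d})$. Then

$$\|R_{\rm p}\|\le1,\qquad 1\le G:=\|R_{\rm d}^{-1}\|\le\Gamma(SB)^{O(1)} .$$

*The network.* Since $\frac12I\preceq P\preceq I$, the entries of $P$ lie in $[-1,1]$. Let $g_j$ be the drive from the input on port $j$, so that $|g_j|\ge1$. Up to a term that depends only on $v$, the energy is the sum of (4) and

$$\tfrac12\sum_{\text{ports }j}|g_j|\,\big|z_{1,j}-\mathrm u(g_j)\big|^2 .$$

All these terms are nonnegative and vanish at $z_1=z_2=\zeta$, which is therefore a ground state. Because $P\zeta=\zeta$, the drive is $(1+|g_j|)\zeta_j$ on a port of layer 1, and $\zeta_j$ on every other oscillator.

Let $(\delta_1,\delta_2)$ be a phase perturbation of the two layers, and split $\delta_1=(\delta_{\rm p},\delta_{\rm d})$. Let $U^2$ be the value of the Hessian form on it. The sum of squares gives

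$$U^2\ge\|\delta_{\rm p}\|^2+\|R\delta_1\|^2+\tfrac12\|\delta_1-\delta_2\|^2 .$$

Hence $\|\delta_{\rm d}\|\le G(\|R\delta_1\|+\|\delta_{\rm p}\|)\le2GU$. It follows that $\|\delta_1\|\le3GU$ and $\|\delta_2\|\le5GU$. The Hessian is therefore at least $I/(34G^2)$. ∎

Each dyad is solved by arithmetic and a square root, and magnifies rounding errors by at most $(SB)^{O(1)}$. So $\zeta(0)$ can be computed to $b$ bits using $b+O(S\log SB)$ bits of working precision. This supplies the computability required in Theorem 3(b).

### A.3 Proof of Proposition 2

Shifted samples were used to handle ambiguous comparisons in [15], and gluing local polynomials is standard in network approximation [16]. Here we must also control every internal derivative at every input.

It suffices to approximate the real and imaginary parts of each component. Indeed, applying $\mathrm u$ to the recombined approximation takes $O(1)$ gates per component and increases a small $C^1$ error by at most a factor $\operatorname{poly}(\nu)$. So let $f$ be real, with its value and first two partial derivatives bounded by $M\ge1$. Put $q=n+p$.

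*Grids.* Choose a power of two $J$ with $q<J\le2q$, and a small power of two $h$. Set $\gamma=h/J$. Replace $f$ by $v\mapsto f((1-h)v)$, which is defined on $[-1-h,1+h]^q$ and differs from $f$ by $O(Mqh)$ in $C^1$.

The *thresholds* are the multiples of $\gamma$ in $[-1-h,1+h]$. Those congruent to $k\gamma$ modulo $h$ form class $k$, for $k=0,\dots,J-1$. Each class defines a grid of side $h$. Let

$$d_k(v)=\min\{|v_j-t|:\ 1\le j\le q,\ t\text{ in class }k\}.$$

Each coordinate lies at distance less than $\gamma/2$ from at most one threshold. Since $J>q$,

$$\max_kd_k(v)\ge\gamma/2\qquad\text{for every }v\in Q.\tag{A.2}$$

On a cell with lower corner $c$, use dyadic values $\hat f$, accurate to $h^2$, to define

$$\ell(v)=\hat f(c)+\sum_j\frac{\hat f(c+he_j)-\hat f(c)}h\,(v_j-c_j).$$

By the mean value theorem, on that cell

$$|\partial_j(\ell-f)|\le3Mqh,\qquad|\ell-f|\le4Mq^2h^2 .\tag{A.3}$$

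By feasibility, for each class there is a NAND circuit of size $\operatorname{poly}(\nu,1/h)$ that takes the bits $\mathbf 1[v_j>t]$ and returns the binary digits of the $q+1$ coefficients of $\ell$. In two's complement, each coefficient is a fixed linear combination of these digits, with weights at most $\operatorname{poly}(\nu,1/h)$.

*Smooth modules.* Let $\eta>0$ be small. Below, $Z$ denotes bounds of size $\operatorname{poly}(\nu,1/h)$ that do not depend on $\eta$. Define

$$|t|_\eta=\sqrt{t^2+\eta^2},\qquad \min\nolimits_\eta(a,b)=\frac{a+b-|a-b|_\eta}2,\qquad \operatorname{cl}(t)=\frac{1+|t|_\eta-|t-1|_\eta}2 .$$

The function $\min_\eta$ is within $\eta/2$ of $\min$. Its two partial derivatives are nonnegative and sum to 1. The function $\operatorname{cl}$ and its derivative take values in $[0,1]$. It is within $\eta$ of 0 for $t\le-\frac12$ and within $\eta$ of 1 for $t\ge\frac32$. In both regions its derivative is at most $\eta^2$.

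For each class $k$, the program does the following.

1. It replaces each input bit by $\operatorname{cl}\big(\frac12+4(v_j-t)/\gamma\big)$.
2. It replaces each NAND gate by $1-\min_\eta(a,b)$.
3. It passes each output wire $x$ through $\operatorname{cl}(4x-\frac32)$. From these digits it forms the coefficients, and evaluates the resulting affine expression at $v$. Call the value $T_k(v)$.
4. It computes $\tilde d_k$ by the formula for $d_k$, using $|\cdot|_\eta$ and a chain of $\min_\eta$ modules. It sets $\rho_k=\operatorname{cl}(16\tilde d_k/\gamma-5)$.

The output is

$$F=\sum_k\pi_kT_k,\qquad\pi_k=\rho_k\Big/\sum_l\rho_l .$$

*Accuracy.* Take $\eta$ small compared with $1/Z$. Everywhere on $Q$ we have $|\tilde d_k-d_k|\le Z\eta$ and $|\partial_j\rho_k|\le16/\gamma$. By (A.2), $\sum_l\rho_l\ge\frac12$. Consequently

$$\sum_k|\partial_j\pi_k|\le64J/\gamma\le256q^2/h .\tag{A.4}$$

Induction through step 2 shows that every wire lies in $[-Z\eta,1+Z\eta]$ and has partial derivatives at most $4/\gamma$. Thus $T_k$ and its partial derivatives are at most $Z$ everywhere. Now fix $v$ and consider two cases.

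If $d_k(v)\ge\gamma/4$, each input bit is within $\eta$ of its Boolean value. Each smooth NAND adds at most $\eta/2$ to the largest error, so all wires are within $\frac14$ of their Boolean values. The clips in step 3 are then saturated. Hence $T_k-\ell$ and its partial derivatives are at most $Z\eta$ at $v$, where $\ell$ belongs to the cell containing $v$.

If $d_k(v)<\gamma/4$, the clip defining $\rho_k$ is saturated at 0. Then $\pi_k$ and its partial derivatives are at most $Z\eta$ at $v$.

Differentiate $F-f=\sum_k\pi_k(T_k-f)$ and use (A.3) and (A.4). This gives

$$\|F-f\|_{C^1}\le O(Mq^4h)+Z\eta .$$

Choosing first $h$ and then $\eta$ inverse-polynomially small gives the required accuracy.

*Range and sensitivity.* Implement every module so that it first takes the real parts of its operands. There are at most $Z$ gates, and all values and coefficients are at most $Z$. Roots have arguments at least $\eta^2$, and divisors are at least $\frac12$. So $S$ and $B$ are polynomial.

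Each module has $O(1)$ gates, so derivatives within one module are at most $(Z/\eta)^{O(1)}$. The program consists of a bounded number of stages. Each stage is either a single layer of modules, or a network of smooth NAND and $\min_\eta$ modules.

In a stage of the second kind, the first-order change of a module's output is at most the larger of the changes in its operands. This holds for all operand values, Boolean or not. Within such a stage, a perturbation can therefore be amplified only in the module where it is injected and the module where it is observed. Each stage contributes a factor of at most $(Z/\eta)^{O(1)}$, whatever its depth. Hence $\Gamma\le(Z/\eta)^{O(1)}$. ∎

### A.4 Proof of Theorem 3(a)

The functions $E$ and $C$ are sums of at most $N^2$ terms with bounded derivatives. Choose $\Lambda=O(N^2)$, with $\Lambda\ge2$, that bounds their derivatives of orders one to three in $(\theta,v)$. We may assume $\kappa\le1$, and we put

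$$K=\Lambda/\kappa .$$

The branch is smooth by the implicit function theorem. Differentiating $\nabla_\theta E(\theta^\circ(v),v)=0$ once and twice gives

$$\|\partial_v\theta^\circ\|\le K,\qquad\|\partial_v^2\theta^\circ\|\le K(1+K)^2 .\tag{A.5}$$

These are the required smoothness bounds.

To evaluate the response, move from $0$ to $v$ in steps of length at most $1/(4K^2)$. At each step the equilibrium moves by at most $1/(4K)$. Within distance $1/(2K)$ of it, the Hessian lies between $\kappa I/2$ and $\Lambda I$. In that ball, gradient descent with step $1/\Lambda$ contracts the distance to the equilibrium by the factor $1-1/(2K)$.

So $O(K)$ iterations per step keep the error below $1/(4K)$, and $O(Kb)$ further iterations give $b$ bits. The contraction absorbs rounding errors of size $O(2^{-b}K^{-3})$ per iteration. The total time is $\operatorname{poly}(\nu,b)$. ∎

## Supplementary Proof B: Training on Impaired Hardware

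### B.1 Tracking and Demodulation

We keep the constants $\Lambda$ and $K$ of Section A.4.

**Lemma B.1.** *Consider a network with a branch of gap $\kappa$. Let $\varepsilon\le1/(6K^3)$ and $\Delta=6K^2\varepsilon$. Suppose that*

$$\dot\theta=-\nabla E-\beta\nabla C+r(t),\qquad\|r\|\le\varepsilon^2,\quad|\beta|\le\varepsilon,\quad\|\dot v\|\le\varepsilon .$$

*If $\delta=\theta-\theta^\circ(v)$ satisfies $\|\delta\|\le\Delta$ initially, it does so at all later times. Over any probe period with $v$ and $y$ fixed,*

$$\hat g_k=\partial_{w_k}C\big(z^\circ_{\rm out}(v),y\big)+O(K^6\varepsilon).$$

*Proof.* Let $\Sigma$ be the Hessian at $\theta^\circ(v)$. Then $\|\nabla E-\Sigma\delta\|\le\Lambda\|\delta\|^2/2$, and $\Delta\le\kappa/\Lambda$. While $\|\delta\|\le\Delta$, (A.5) therefore gives

$$\frac{d}{dt}\|\delta\|\le-\frac\kappa2\|\delta\|+\Lambda\varepsilon+K\varepsilon+\varepsilon^2\le-\frac\kappa2\|\delta\|+3K\varepsilon .$$

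The right side is negative at $\|\delta\|=\Delta$, which proves the first claim.

Now fix $v$ and $y$, and let $c=\nabla C(\theta^\circ)$. Then

$$\dot\delta=-\Sigma\delta-\varepsilon\cos(\varepsilon t)\,c+O(K^5\varepsilon^2).$$

Multiply by $\cos\varepsilon t$ and average over the period. Integration by parts bounds the left side by $2\varepsilon\Delta$. Hence

$$\langle\delta\cos\varepsilon t\rangle=-\tfrac\varepsilon2\,\Sigma^{-1}c+O(K^6\varepsilon^2).$$

Since $H_k(\theta)=H_k(\theta^\circ)+\nabla H_k^\top\delta+O(\Delta^2)$, equation (2) gives

$$\hat g_k=\nabla H_k^\top\Sigma^{-1}c+O(K^6\varepsilon).$$

Finally, $\partial_{w_k}E=-H_k$ implies $\partial_{w_k}\theta^\circ=\Sigma^{-1}\nabla H_k$. By the symmetry of $\Sigma$, the leading term is the stated derivative. ∎

### B.2 The Network and Its Faults

To prove Theorem 4, take the network given by Propositions 1 and 2 with accuracy $\tau/2$. Write $\zeta=\zeta(0)$.

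Add four reset inputs. Join the first two to each non-port oscillator $j$ of layer 1 with weight $\frac12\operatorname{Re}\zeta_j$, and the other two with weight $\frac12\operatorname{Im}\zeta_j$. In normal operation these inputs are $(1,-1,i,-i)$, and their nominal contributions cancel. The reset pattern is $(1,1,i,i)$. Under this pattern, with $v=0$, the nominal drive from the input on every oscillator $j$ of layer 1 is $\zeta_j$.

Fix an inverse-polynomial $\varepsilon$ for which Lemma B.1 applies, its reading error is at most $\tau/4$, and $\Delta<\min\{\tau/4,1/(8N)\}$. The use of redundancy below follows von Neumann's multiplexing [17].

Let $z_a\in\mathbb T^m$ now denote cluster $a$, and let $[z_a]$ be its mean. Put $\|x\|_m=m^{-1/2}\|x\|$. The drive on copy $l$ of $a$ is $D_a+e_{a,l}$, where $D_a$ is the nominal drive evaluated at the cluster means.

**Lemma B.2.** *Let $\lambda=3\sigma N^{1/2}\alpha^{-1/4}$. With probability at least $1-\alpha/2$ over the faults, the following bounds hold for all clusters, states and settings:*

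$$\|e_a\|_m\le2N\lambda m^{-1/4},\tag{B.1}$$

$$\|e_a\|_\infty\le2N\lambda\Big(m^{-1/4}+\max_b\big\|z_b-[z_b]\mathbf 1\big\|_m\Big).\tag{B.2}$$

*Proof.* We have $e_a=\sum_b(W_{ab}X_{ab}+X'_{ab})z_b$, where the $m\times m$ matrices $X_{ab}$ and $X'_{ab}$ have entries $(\xi-1)/m$ and $\xi'/m$. Let $X$ be any of these at most $2N^2$ matrices, and let $X_l$ be one of its rows. The entries of $X$ are independent and centered, so

$$\mathbb E\operatorname{tr}(XX^\top)^2\le\frac{2\sigma^4}m,\qquad\mathbb E(X_l\mathbf 1)^4\le\frac{3\sigma^4}{m^2},$$

$$\mathbb E\|X_l\|^2\le\frac{\sigma^2}m,\qquad\operatorname{Var}\|X_l\|^2\le\frac{\sigma^4}{m^3}.$$

Apply the inequalities of Markov and Chebyshev, with a union bound over rows. Except with probability $9\sigma^4/\lambda^4$,

$$\|X\|\le\lambda m^{-1/4},\qquad\|X\mathbf 1\|_\infty\le\lambda m^{-1/4},\qquad\max_l\|X_l\|\le\lambda m^{-1/2}.$$

The total failure probability is at most $18N^2\sigma^4/\lambda^4\le\alpha/2$. The first bound gives (B.1). The other two give (B.2), after splitting $z_b$ into its mean and its deviation. ∎

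From now on, fix faults that satisfy Lemma B.2.

### B.3 Starting from Random Phases

**Lemma B.3.** *At the end of the reset, at time $t_0=(\ln m)/14$,*

$$\mathbb E\|z(t_0)-\zeta\|_m\le5N^{3/2}\lambda\,m^{-1/28}.$$

*Here the norm runs over all non-input copies, each compared with its entry of $\zeta$.*

*Proof.* We compare with a mean-field solution of the type used in [18]. Suppose that $\dot\phi=-c(t)\sin\phi$ and that $\phi(0)$ is uniform. Then $\tan(\phi(t)/2)$ is Cauchy with scale $\exp(-\int_0^tc)$, so

$$\mathbb E\,e^{i\phi(t)}=\tanh\Big(\tfrac12\int_0^tc\Big).$$

Let $\varrho_1$ and $\varrho_2$ solve

$$\dot\varrho_\ell=\tfrac12c_\ell(1-\varrho_\ell^2),\qquad\varrho_\ell(0)=0,\qquad c_1=1+\varrho_2,\quad c_2=\varrho_1 .$$

Then $\varrho_\ell=\tanh(\frac12\int_0^tc_\ell)$ and $0\le c_\ell\le2$. We have $\varrho_1\ge\tanh(t/2)$, and hence $\int_0^tc_2\ge t-\ln4$. It follows that $1-\varrho_\ell\le8e^{-t}$ for both layers.

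For each copy of an oscillator $a$ in layer $\ell$, let $\hat z=e^{i\hat\theta}$ start at the same phase and evolve under the deterministic drive $c_\ell(t)\zeta_a$. These comparison oscillators are independent and have means $\varrho_\ell\zeta_a$. Since $P\zeta=\zeta$, their prescribed drives are exactly the nominal reset drives evaluated at those means.

Subtract the two phase equations. Using $c_\ell\le2$, $\|P\|\le1$ and (B.1), we obtain

$$\frac d{dt}\|\theta-\hat\theta\|_m\le3\|\theta-\hat\theta\|_m+\big\|[\hat z]-\mathbb E[\hat z]\big\|+2N^{3/2}\lambda m^{-1/4}.$$

By independence, the middle term has expectation at most $\sqrt{N/m}$. Grönwall's inequality then gives

$$\mathbb E\|\theta-\hat\theta\|_m\le N^{3/2}\lambda\,e^{3t}m^{-1/4}.$$

Also $\mathbb E\|\hat z-\zeta\|_m^2\le16Ne^{-t}$. At $t=t_0$, both $e^{3t}m^{-1/4}$ and $e^{-t/2}$ equal $m^{-1/28}$, and the triangle inequality finishes the proof. ∎

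### B.4 Proof of Theorem 4

Choose an inverse-polynomial $\mu>0$ such that

$$e_*:=14N^2\lambda^2\sqrt\mu\qquad\text{satisfies}\qquad6N^{3/2}e_*\le\varepsilon^2 .$$

By Lemma B.3 and Markov's inequality, there is a polynomial $m\ge\mu^{-4}$ for which $\|z(t_0)-\zeta\|_m\le\mu^{3/2}$ with probability at least $1-\alpha/2$. On this event, all but at most $\mu m$ copies in each cluster are within phase distance $2\mu$ of the equilibrium at time $t_0$. Call these copies *good*. We assume nothing about the later motion of the others, and the rest of the proof is deterministic.

Let $t_1$ be the first time at which a good copy is at phase distance $1/(8N)$ from $\theta^\circ_a(v(t))$. We show that $t_1=\infty$.

*Each cluster contracts.* On $[t_0,t_1]$, the drive $D_a$ differs from its equilibrium value by at most

$$N\Big(\frac1{8N}+2\mu\Big)+\varepsilon\le\frac14 .$$

By Proposition 1, the equilibrium drive is aligned and has modulus at least 1. The torque $\vartheta\mapsto\operatorname{Im}(e^{-i\vartheta}D_a)$ therefore has slope at most $-\frac12$ on the arc that contains the good copies.

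Let $V_a$ be the $\|\cdot\|_m$ norm of the deviations of the good phases from their average. The slope bound gives $\dot V_a\le-V_a/2+\|e_a\|_m$. With (B.1) and $V_a(t_0)\le2\mu$, this yields $V_a\le4N\lambda\mu$. Including the other copies,

$$\big\|z_a-[z_a]\mathbf 1\big\|_m\le4N\lambda\mu+2\sqrt\mu .$$

By (B.2), $\|e_a\|_\infty\le e_*$. The phase distance $x$ between any two good copies in one cluster then satisfies $\dot x\le-x/2+2e_*$. It therefore stays at most $4e_*$.

*Good copies follow the ideal network.* Select any one good copy from each cluster. It differs from its cluster mean by at most $4e_*+2\mu\le5e_*$. The selected phases thus obey the nominal equation (1), with a disturbance of norm at most

$$\sqrt N\,(5N+1)\,e_*\le\varepsilon^2 .$$

Their initial distance from $\theta^\circ(0)$ is at most $2\mu\sqrt N\le\Delta$. By Lemma B.1, they remain within $\Delta<1/(8N)$ of the branch on $[t_0,t_1]$. Any good copy can be selected, so $t_1=\infty$.

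*Outputs and readings.* Each averaged output is within $\Delta+2\mu\le\tau/2$ of the response. The response is within $\tau/2$ of $f$, which proves statement 1.

A trainable synapse joins a clamped input to a port. By Lemma B.1, each of its copies that ends at a good port copy reads the gradient of $C(z^\circ_{\rm out},y)$ to within $\tau/4$. Every reading has modulus at most $2/\varepsilon$, so the remaining copies change the average by at most $4\mu/\varepsilon\le\tau/4$. Finally, $\|z^\circ_{\rm out}-f\|_{C^1}\le\tau/2$ implies that the partial derivatives of the two losses differ by at most $\tau/2$. This proves statement 2. ∎

### B.5 Proof of Corollary 5

Use parameters $w_t=(w_{t,0},\dots,w_{t,n})$ for $t=1,\dots,T$, and write $\tilde s=(1,s)$. Fix an even, piecewise polynomial $C^2$ function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-\frac18,\frac18]$ and equals 1 outside $(-\frac14,\frac14)$.

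Interpret register $w_t$ as the example with label $\operatorname{sgn}w_{t,0}$ and coordinates $\operatorname{sgn}(w_{t,0}w_{t,j})$. Let $\mathcal A(w,s)$ be the prediction made from these examples at the test point $\operatorname{sgn}s$. Define $f=\chi(\varphi)$, where

$$\varphi=\sum_{t=1}^T\big(1-\psi(w_{t,0})\big)\Big(\prod_{t'<t}\psi(w_{t',0})\Big)\,w_t^\top\tilde s\;+\;\mathcal A(w,s)\prod_{t,j}\psi(w_{t,j})\prod_j\psi(s_j).$$

The last term vanishes near every hyperplane on which a sign changes. Hence $\varphi$ is $C^2$ with polynomially bounded derivatives, and $f$ is feasible. Apply Theorem 4 with $\tau=1/(100(n+1)T)$. For the target $y=bi$, the loss is $1-b\varphi/\sqrt{1+\varphi^2}$.

We claim that two conditions hold before step $t$.

- Each earlier register stores its example, with entries of modulus in $[0.49,0.51]$.
- All other entries have modulus at most $T\tau/2$.

Both hold at $w=0$. When they hold, $\varphi=w_t^\top\tilde s$ in a neighborhood of the current setting, and $|\varphi|\le1/200$. The exact update then adds $\frac12b(1+\varphi^2)^{-3/2}\tilde s$ to register $t$ and leaves the other registers unchanged. Over the whole run, reading errors change each entry by at most $T\tau/2\le1/200$. This proves the claim by induction, and it shows that $w$ stays in $[-1,1]^p$.

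After $T$ steps, the first sum in $\varphi$ vanishes, and $\varphi=\mathcal A(w,s)$ for all $s\in\{\pm1\}^n$. The output is therefore within $\tau$ of $(1+i\mathcal A(w,s))/\sqrt2$, and its imaginary part has the required sign. ∎

## References

1. B. Scellier, Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.* 11, 24 (2017).
2. Q. Wang, C. C. Wanjura, F. Marquardt. Training coupled phase oscillators as a neuromorphic platform using equilibrium propagation. *Neuromorph. Comput. Eng.* 4, 034014 (2024).
3. S. Tammali, W. Olin-Ammentorp. Lock-in EP: an in-situ training algorithm for oscillatory hardware. arXiv:2610.07283 (2026).
4. X. Xie, H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Comput.* 15 (2003).
5. B. Scellier, S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.
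6. J. C. R. Whittington, R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Comput.* 29 (2017).
7. A. V. Tkachenko. Thermodynamic cost of inference and learning in physical neural networks. arXiv:2503.09980.
8. Physical learning in robotic mechanisms via isostatic equilibrium propagation. arXiv:2612.23891 (2026).
9. J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.* 15 (2003).
10. Y.-K. Kwon. Rock-paper-scissors logic: chirality as a resource for physical computation. arXiv:2612.32960 (2026).
11. D. Aharonov, W. van Dam, J. Kempe, Z. Landau, S. Lloyd, O. Regev. Adiabatic quantum computation is equivalent to standard quantum computation. *SIAM J. Comput.* 37 (2007).
12. A. B. Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. *Proc. London Math. Soc.* 7 (1876).
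13. M. Kapovich, J. J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology* 41 (2002).
14. E. Abbe, C. Sandon. On the universality of deep learning. *NeurIPS* (2020).
15. C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39 (2009).
16. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).
17. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies* (1956).
18. E. Ott, T. M. Antonsen. Low dimensional behavior of large systems of globally coupled oscillators. *Chaos* 18, 037113 (2008).
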